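# Meta-Learning the Direction in Which Languages Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for multilingual alignment passes a single object to a low-resource language: an initialization. For linear models, its value is usually explained by its distance to the task optima. We ask whether it can also convey the direction along which languages disagree, and show that for the Bradley–Terry loss it can. We consider Gaussian features in dimension $d$ and noisy preferences whose reward parameters have norm at most $\epsilon$. Started far from every task optimum, with a step size between $1/L$ and $2/L$, ordinary gradient descent returns a fixed multiple of the target reward's projection onto the line through the initialization. With a temperature shared by all languages, we determine the asymptotically optimal meta-loss for every distribution of languages. It is governed by the top principal component of the task optima, while nearby initializations can exploit only their mean. For two languages with opposite preferences and $d\ge\epsilon^{-4}$, adaptation needs only $d\log^4(1/\epsilon)$ comparisons. The multitask initialization needs order $d/\epsilon^2$, and so does every initialization under the squared loss.

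## 1 Introduction

Preference data are scarce in most languages. Lin et al. [1] address this by treating languages as tasks and applying Model-Agnostic Meta-Learning (MAML) [2] to reward modeling and to Direct Preference Optimization (DPO) [3]. In their analysis of linear models, an initialization helps by being close to the target optimum. They leave the benefits of shared low-rank structure to future work.

Closeness is the standard explanation of convex meta-learning [4, 5, 6], and there is reason to think it is the only one. Saunshi et al. [7] consider two linear regression tasks with opposite optima. Although these share a one-dimensional representation, no initialization does better than zero. Their method for exploiting the shared direction uses a second layer.

Preference learning has a natural version of this instance. Two languages may care about the same feature of a response, such as directness, and value it with opposite signs. Pooling their data cancels the signal. *Can the initialization of a linear preference model tell adaptation which direction to learn?*

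We show that it can, without changing the model or the adaptation algorithm. Our contributions are the following:

- We prove that gradient descent from a distant initialization performs a rank-one projection, at sample sizes too small to estimate the target reward from scratch.
- We determine the best possible gain along every direction of initialization, for every distribution of languages. The formula changes at step size exactly $1/L$.
- For two opposite languages, we reduce the sample complexity of adaptation from order $d/\epsilon^2$ to $d\log^4(1/\epsilon)$. This is optimal over initializations up to the logarithmic factor.

## 2 Preliminaries

**Preference data.** A comparison is a pair $(x,y)$. Here $x\in\mathbb R^d$ is the feature difference of two responses and $y\in\{\pm1\}$ indicates the winner. In language $\tau\sim P_{\rm TASK}$,
$$x\sim N(0,I_d),\qquad \mathbb P(y=1\mid x)=\sigma(\langle\theta^\star_\tau,x\rangle),\qquad \theta^\star_\tau=\epsilon u_\tau,\quad\|u_\tau\|\le1,$$
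where $\sigma$ is the sigmoid. The distribution of $u_\tau$ is arbitrary. Small $\epsilon$ means that individual judgments are noisy.

**Reward modeling and DPO.** The population and empirical Bradley–Terry losses are
$$\mathcal L(\theta;\tau)=\mathbb E\log(1+e^{-y\langle\theta,x\rangle}),\qquad \widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\log(1+e^{-y_i\langle\theta,x_i\rangle}).$$
The population loss is convex, with smoothness constant $L=1/4$. DPO with a log-linear policy $\vartheta$ and a log-linear reference $\vartheta_{\rm ref}$ has the same loss in the variable $\theta=\beta(\vartheta-\vartheta_{\rm ref})$. Our results therefore cover both methods.

## 3 Learning a direction as a meta-learning problem

We use the adaptation procedure of [1], which is full-batch gradient descent on $n$ independent target-language comparisons:
$$\theta_{k+1}=\theta_k-\alpha\nabla\widehat{\mathcal L}(\theta_k).\tag{1}$$
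The step size $\alpha$ is fixed in the stable range $(0,2/L)=(0,8)$.

The meta-learner chooses an initialization $\theta_0$, a number of steps $K$, and an inverse temperature $\gamma>0$. All three are shared by all languages. The temperature does not affect how responses are ranked. In policy optimization, it amounts to replacing the KL coefficient $\beta$ by $\beta/\gamma$. Minimizing the MAML loss is equivalent to maximizing the *gain*
$$\mathcal G(\theta_0,K,\gamma)=\frac8{\epsilon^2}\Big(\log2-\mathbb E\,\mathcal L(\gamma\theta_K;\tau)\Big),$$
where the expectation is over the language and its sample. The zero reward has gain $0$. Knowing every $\theta^\star_\tau$ gives gain $\mathbb E\|u_\tau\|^2+O(\epsilon^2)$.

The *multitask initialization* minimizes $\mathbb E_\tau\mathcal L(\theta;\tau)$. It has norm at most $\epsilon$ (Appendix A).

## 4 Theoretical analysis

All limits are as $\epsilon\to0$. The quantities $d$, $n$ and $P_{\rm TASK}$ may vary with $\epsilon$.

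**Assumption 4.1 (Low-resource regime).** We have $n\ge d\log^4(1/\epsilon)$, $\;n\epsilon^2/d\to0$, and $n\epsilon^4\to\infty$.

The second condition places $n$ below the order $d/\epsilon^2$ needed to estimate a reward direction from scratch [8]. The third follows from the first when $d\ge\epsilon^{-4}$.

### 4.1 Adaptation from a distant initialization

Write $t_+=\max(t,0)$, and define
$$f_\alpha(t)=\begin{cases}t_+,&0<\alpha\le1/L,\\ t,&1/L<\alpha<2/L.\end{cases}$$

**Theorem 4.2 (Adaptation computes a projection).** Suppose Assumption 4.1 holds, and fix $\zeta>0$. For small $\epsilon$ there are $R=\Theta(1/\epsilon)$, $K=\Theta(1/\epsilon)$ and $\gamma=\Theta(\epsilon)$, depending only on $(\alpha,\zeta,\epsilon,n,d)$, with the following property. For every unit vector $w$ and every target with $\|\theta^\star\|\le\epsilon$, iteration (1) from $\theta_0=Rw$ satisfies
$$\mathbb E\,\big\|\gamma\theta_K-f_\alpha(\langle w,\theta^\star\rangle)\,w\big\|^2\le\zeta\epsilon^2 .$$

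*Proof.* See Appendix B.

The intuition is as follows. Far from the origin the sigmoid saturates, so the iterate moves inward at almost constant speed. The language changes this speed by $\alpha\langle w,\theta^\star\rangle/4$. Over order $1/\epsilon$ steps, the change accumulates into a displacement of order one. Sampling noise in the other directions only turns the trajectory through a small angle. A step size above $1/L$ lets the final step cross the origin, so that the output can have either sign.

### 4.2 The optimal meta-initialization

**Main result.** No initialization along $w$ does better than this projection.

**Theorem 4.3 (Optimal gain).** Suppose Assumption 4.1 holds, and fix $q\ge2$. The following hold uniformly over $P_{\rm TASK}$, with all suprema also ranging over $0\le K\le\epsilon^{-q}$ and $\gamma>0$.

(a) Uniformly over unit vectors $w$,
$$\sup_{R\ge0}\mathcal G(Rw,K,\gamma)=\mathbb E\,f_\alpha(\langle w,u_\tau\rangle)^2+o(1).$$

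(b) If $\epsilon\le R_\epsilon\to0$, then
$$\sup_{\|\theta_0\|\le R_\epsilon}\mathcal G(\theta_0,K,\gamma)=\|\mathbb Eu_\tau\|^2+o(1).$$

*Proof.* See Appendix C.

Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\mathbb E[u_\tau u_\tau^\top]$. The theorem gives three regimes. In the last column, $u_\tau$ is uniform on $\{u,-u\}$ for a unit vector $u$.

| Initialization | Step size | Optimal gain, up to $o(1)$ | Opposite languages |
|---|---|---|---|
| within $o(1)$ of the task optima | $\alpha<2/L$ | $\lVert\mathbb Eu_\tau\rVert^2$ | $0$ |
| arbitrary | $\alpha\le1/L$ | $\max_{\lVert w\rVert=1}\mathbb E\langle w,u_\tau\rangle_+^2$ | $1/2$ |
| arbitrary | $1/L<\alpha<2/L$ | $\lambda_1$ | $1$ |

**Remark 4.4.** Suppose $\alpha>1/L$ and $\lambda_1-\max(\lambda_2,\|\mathbb Eu_\tau\|^2)$ is bounded away from zero. By (a), every initialization with gain within $o(1)$ of the optimum aligns with the top eigenvector, up to sign. By (b), its norm is bounded away from zero. It is thus $\Omega(1/\epsilon)$ times farther from every task optimum than the multitask initialization is. The geometry parameter $\Phi$ of [1] does not detect this advantage, since it vanishes whenever all languages have the same Hessian, as they do here.

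### 4.3 Sample complexity of adaptation

**Theorem 4.5 (Opposite languages).** Let $u_\tau$ be uniform on $\{u,-u\}$ with $\|u\|=1$, and let $d\ge\epsilon^{-4}$.

(a) If $1/L<\alpha<2/L$ and $n=\lceil d\log^4(1/\epsilon)\rceil$, the optimal gain tends to $1$.

(b) If $n=o(d/\epsilon^2)$, the multitask initialization has gain at most $o(1)$. The same holds for every initialization if (1) uses a squared loss $\frac1n\sum_i(y_i\langle\theta,x_i\rangle-c)^2$, as in IPO [9].

(c) Every initialization has gain at most $n/d+O(\epsilon^2)$.

Parts (b) and (c) hold for every step size, number of steps and temperature.

*Proof.* See Appendix C.

**Remark 4.6.** The separation carries over to win rates. Suppose response features are $N(0,I/2)$ under the reference policy. Optimizing the reward $\theta$ with KL budget $D$ shifts their mean to $\sqrt D\,\theta/\|\theta\|$. The win rate against the reference, judged by the true reward, is then $\mathbb P\big(g\le\sqrt D\cos\angle(\theta,\theta^\star_\tau)\big)$ for a standard normal $g$. In (a), it tends to the best value possible at that budget. From the multitask initialization, it tends to $1/2$ by Lemma C.1.

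## 5 Related work

Khodak et al. [4] and Denevi et al. [5] bound the error of convex meta-learning in terms of the spread of the task optima around the initialization. Zou et al. [6] relate the MAML solution to that distance, and Lin et al. [1] bring this view to preference losses.

The closest work is Saunshi et al. [7], from which we take the instance with opposite tasks. They show that no initialization helps in linear regression on that instance, and that a two-layer linear network removes the dimension dependence. The squared-loss part of Theorem 4.5 is the analogue of their lower bound. Part (a) shows that the uselessness of initializations does not extend to all convex losses, while part (c) shows that the dimension dependence remains. Other guarantees for learning a shared subspace use an explicit representation or a low-rank estimator [10, 11, 12]. To our knowledge, ours is the first in which the initialization of a convex linear model does this work.

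Hsu and Mazumdar [8] characterize the sample complexity of Gaussian logistic regression. Chen and Mazumdar [13] analyze gradient descent in that model, and Wu et al. [14] study early stopping for the logistic loss. These works concern a single task. Our Lemma B.3 compares an orbit with a time shift of another, in the spirit of Busemann functions for nonexpansive maps [15].

## 6 Conclusion

The initialization of a linear Bradley–Terry model can encode a direction of variation as well as a location. In the regime studied here, with step size above $1/L$, the best direction is the top principal component of the languages' rewards. Using it can reduce the required target data by a factor of nearly $1/\epsilon^2$. Whether other feature distributions allow one initialization to encode several directions remains open.

## References

[1] J. Lin, S. Son, N. P. Tran, L. Tran-Thanh, I. Bogunovic, D. Mandal. Meta-learning preferences for multilingual LLM alignment. arXiv:2607.13315, 2026.

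[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS, 2023.

[4] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

[5] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[6] Y. Zou, F. Liu, Q. Li. Unraveling model-agnostic meta-learning via the adaptation learning rate. ICLR, 2022.

[7] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. arXiv:2002.11172, 2020.

[8] D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191, 2023.

[9] M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. AISTATS, 2024.

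[10] N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[11] L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.

[12] M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

[13] J. Chen, A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.

[14] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283, 2025.

[15] A. Karlsson. Non-expanding maps and Busemann functions. Ergodic Theory Dynam. Systems, 2001.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

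---

# Appendix

## A Notation and Basic Estimates

Constants $c,C$ may depend on the fixed parameters. All estimates are uniform in the target $\theta^\star=\epsilon u$ and the unit vector $w$. Put
$$\ell=\log(1/\epsilon),\qquad\eta=\sqrt{d/n},\qquad\bar\eta=\eta\log(1/\eta),\qquad\chi=\ell^{-2/3}.$$
Assumption 4.1 gives $\epsilon=o(\eta)$, $\eta\le\ell^{-2}$, $\bar\eta\ell=o(\chi)$ and $d\epsilon^2\to\infty$. We write $p_k=\langle w,\theta_k\rangle$ and $\theta_k^\perp=\theta_k-p_kw$.

Let $g$ be standard normal, and define
$$h(t)=\sigma(t)-\tfrac12,\qquad a(r)=\mathbb E\sigma'(rg),\qquad v(r)=ra(r)=\mathbb E[g\,h(rg)].$$
On $[0,\infty)$, both $a$ and $v'(r)=\mathbb E[g^2\sigma'(rg)]$ decrease strictly from $1/4$ to $0$. The function $v$ increases to $c_0=1/\sqrt{2\pi}$. Since $\sigma(-t)$, $\sigma'(t)$ and $|\sigma''(t)|$ are at most $e^{-t}$ for $t\ge0$, we have for $r>0$
$$c_0-v(r)\le Cr^{-2},\qquad v'(r)\le Cr^{-3},\qquad|v''(\pm r)|\le C(1+r)^{-4}.\tag{2}$$
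Gaussian integration by parts gives $\mathbb E[h(\langle\theta,x\rangle)x]=a(\|\theta\|)\theta$. Hence
$$\mathcal L(\theta;\tau)=\mathbb E\log\big(2\cosh(\|\theta\|g/2)\big)-a(\|\theta_\tau^\star\|)\langle\theta_\tau^\star,\theta\rangle.\tag{3}$$
The multitask solution satisfies $a(\|\theta\|)\theta=\mathbb E[a(\|\theta_\tau^\star\|)\theta_\tau^\star]$. Thus $v(\|\theta\|)\le v(\epsilon)$, and its norm is at most $\epsilon$.

Let $X$ be the matrix with rows $x_i$, and define
$$m=\frac1{2n}\sum_iy_ix_i,\qquad e(\theta)=\frac1n\sum_ih(\langle\theta,x_i\rangle)x_i-a(\|\theta\|)\theta .$$
Then (1) reads
$$\theta_{k+1}=\Psi(\theta_k)+\alpha\big(m-e(\theta_k)\big),\qquad\Psi(\theta)=\big(1-\alpha a(\|\theta\|)\big)\theta.\tag{4}$$
The Jacobian of $\Psi$ is symmetric with eigenvalues $1-\alpha a$ and $1-\alpha v'$, so $\Psi$ is nonexpansive. Also $\Psi(sw)=\phi(s)w$, where $\phi(s)=s-\alpha v(s)$.

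**Lemma A.1.** Suppose Assumption 4.1 holds.

(a) With probability at least $1-e^{-cd}$, the following event $\mathcal E$ holds: $\|X\|\le(1+2\eta)\sqrt n$, $\;\|m\|\le C\eta$, and $\sup_\theta\|e(\theta)\|\le C\bar\eta$.

(b) For each deterministic $t>0$, with probability at least $1-e^{-cd}$, we have $\sup_{\|\theta\|\le t}\|e(\theta)\|\le Ct\eta$.

(c) We have $\|m\|=(\frac12+o_P(1))\eta$, and $\langle m,w'\rangle=o_P(\eta)$ for each deterministic unit vector $w'$.

*Proof.* We use standard concentration inequalities from [16]. The bound on $\|X\|$ is the Gaussian operator norm bound. The vector $m$ has mean of norm at most $\epsilon/4$ and sub-Gaussian summands. Its component orthogonal to $\theta^\star$ is exactly $N(0,I/(4n))$. This gives (c) and the bound on $\|m\|$.

For the uniform bound on $e$, take a unit vector $w'$ and clip $\langle w',x\rangle$ to $[-b,b]$, where $b=\log(1/\eta)$. The clipped function and $h(\langle\theta,x\rangle)$ are bounded monotone functions of linear forms. Their product is therefore a signed mixture, of total mass $O(b)$, of indicators of intersections of at most two halfspaces. These sets have VC dimension $O(d)$. Their empirical and true probabilities differ by at most $C\eta$ uniformly, with probability $1-e^{-d}$. So the clipped part contributes at most $C\bar\eta$.

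For the remainder, symmetrization, contraction and Gaussian concentration give, with probability $1-e^{-d}$,
$$\sup_{\|w'\|=1}\frac1n\sum_i\big(|\langle w',x_i\rangle|-b\big)_+\le\mathbb E(|g|-b)_++C\eta .$$
Since $\mathbb E(|g|-b)_+\le C\eta$, this proves (a).

For (b), the summands of $\langle w',e(\theta)-e(\theta')\rangle$ have sub-exponential norm at most $C\|\theta-\theta'\|$. Take $2^{-j}t$-nets of the ball of size $e^{Cjd}$, starting with $\{0\}$, and a $1/2$-net for $w'$. Bernstein's inequality and a union bound show that all increments of $e$ between linked points at levels $j-1$ and $j$ are at most $C2^{-j}t(\sqrt j\,\eta+j\eta^2)$, except with probability $e^{-jd}$. Sum over $j\ge1$, using continuity and $e(0)=0$. ∎

We record two consequences. First, when $\|X\|\le(1+2\eta)\sqrt n$, the Hessian of $\widehat{\mathcal L}$ lies between $0$ and $(2/\alpha)I$, so the update (1) is nonexpansive. Second, $\|\nabla\widehat{\mathcal L}\|\le\|X\|/\sqrt n$ always. Hence, when $k$ and $\|\theta_0\|$ are polynomial in $1/\epsilon$, the complement of $\mathcal E$ contributes $o(1)$ to second moments of $\theta_k$.

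## B Adaptation from a Distant Initialization

### B.1 Proof of Theorem 4.2

The main step is the following description of the trajectory before it approaches the origin.

**Proposition B.1.** Fix $\delta>0$. Let $N=\lceil4\delta/(\alpha\epsilon)\rceil$ and $\sqrt\ell\le r\le2\sqrt\ell$. There is $R=\Theta(N)$, independent of $w$ and $u$, such that $\theta_0=Rw$ gives
$$\mathbb E\big\|\theta_N-(r+\delta\langle w,u\rangle)w\big\|^2\to0.$$

We run $J=O(\sqrt\ell)$ further steps and set $K=N+J$. On $\mathcal E$, (4) gives $\|\theta_K-\Psi^J(\theta_N)\|\le CJ\bar\eta=o(1)$. Since $\Psi$ is nonexpansive,
$$\mathbb E\big\|\theta_K-\phi^J(r+\delta\langle w,u\rangle)w\big\|^2\to0.\tag{5}$$
It remains to choose $r$, $J$ and $\delta$. In the next two paragraphs, constants depend only on $\alpha$.

*Case $\alpha\le4$.* For $s\ge0$ we have $(s-\alpha c_0)_+\le\phi(s)\le s$. While an orbit is at least $1$, it drops by at least $\alpha v(1)$ per step. By (2), the shortfalls $\alpha(c_0-v)$ along this part of the orbit have bounded sum. Therefore
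$$\phi^J(s)=(s-J\alpha c_0)_++O(1)$$
uniformly in $s\ge0$ and $J$. Choose $J$ so that $r=J\alpha c_0\in[\sqrt\ell,2\sqrt\ell]$, and put $\gamma=\epsilon/\delta$. By (5), $\gamma\theta_K/\epsilon$ is within $O(1/\delta)+o(1)$ of $\langle w,u\rangle_+w$ in $L^2$. Take $\delta$ large.

*Case $\alpha>4$.* Let $\rho_1>0$ solve $\alpha a(\rho_1)=1$, so that $\phi(\rho_1)=0$. Strict concavity of $v$ gives $v'(\rho_1)<a(\rho_1)$, and hence $\phi'\ge\phi'(\rho_1)>0$ on $[\rho_1,\infty)$. We can thus define $\rho_1<\rho_2<\cdots$ by $\phi(\rho_{j+1})=\rho_j$. The gaps $\rho_{j+1}-\rho_j=\alpha v(\rho_{j+1})$ lie in $[\rho_1,\alpha c_0]$.

Choose $J$ so that $r=\rho_J\in[\sqrt\ell,2\sqrt\ell]$. Then $\phi^J(r)=0$, and by (2),
$$\kappa:=(\phi^J)'(r)=\prod_{j=1}^J\big(1-\alpha v'(\rho_j)\big)\in[c,1].$$
If $|s-r|\le1$, then $|\phi^j(s)-\rho_{J-j}|\le1$ for $j<J$. The chain rule, $|\phi'|\le1$ and (2) give
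$$|(\phi^J)''(s)|\le\sum_{j<J}|\phi''(\phi^j(s))|\le C.$$
So $\phi^J(r+\delta t)=\kappa\delta t+O(\delta^2)$ for $|t|\le1$ and $\delta\le1$. Put $\gamma=\epsilon/(\kappa\delta)$. By (5), $\gamma\theta_K/\epsilon$ is within $O(\delta)+o(1)$ of $\langle w,u\rangle w$ in $L^2$. Take $\delta$ small. ∎

### B.2 Proof of Proposition B.1

The sampling error in one step of (4) is much larger than the signal $\epsilon$, and all steps reuse the same sample. We therefore compare the trajectory with one for the *null language* $u=0$, whose quantities carry a superscript $0$.

**Step 1: Concentration and choice of $R$.** Let $Z$ be the matrix with rows $y_ix_i$, so that $\nabla\widehat{\mathcal L}(\theta)=-Z^\top\sigma(-Z\theta)/n$. On the set $\|Z\|\le(1+2\eta)\sqrt n$, this gradient is $C(1+\|\theta\|)/\sqrt n$-Lipschitz in $Z$ for the Frobenius norm. If $R=O(N)$, the first $N$ iterates have norm $O(N)$ on this set. By nonexpansiveness, $p_N$ is $CN^2/\sqrt n$-Lipschitz there. Extend it to all $Z$ with the same constant.

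The rows of $Z$ are independent, with density $2\sigma(\langle\theta^\star,z\rangle)$ relative to the standard Gaussian. This factor is log-concave. For such a law, the Brascamp–Lieb inequality [17] gives $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. The complement of the set contributes $o(1)$, so
$$\operatorname{Var}(p_N)\le CN^4/n+o(1)\to0.\tag{6}$$
The null mean $\mathbb Ep_N^0$ is continuous in $R$ and does not depend on $w$. It vanishes at $R=0$ by symmetry, and it is at least $R-2\alpha N$. Choose $R\le r+2\alpha N$ so that $\mathbb Ep_N^0=r$.

**Step 2: Linearizing the saturated comparisons.** Fix a two-dimensional subspace $V$ containing $w$ and $u$. Write $x_i=x_i'+x_i''$ with $x_i'\in V$ and $x_i''\in V^\perp$. The $x_i''$ are independent of all $(x_i',y_i)$. Define
$$g_i=\langle w,x_i\rangle,\qquad I=\{i:|g_i|\ge1\},\qquad W=\{i\in I:y_ig_i<0\}.$$
For $i\in I$, replace the gradient weight $\sigma(-y_i\langle\theta,x_i\rangle)$ by $\mathbf 1\{i\in W\}$. This gives a surrogate trajectory from $\tilde\theta_0=Rw$:
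$$\tilde\theta_{k+1}=\tilde\theta_k-\frac\alpha n\sum_{i\notin I}h(\langle\tilde\theta_k,x_i\rangle)x_i+\alpha\tilde m,\qquad\tilde m=\frac1{2n}\sum_{i\notin I}y_ix_i+\frac1n\sum_{i\in W}y_ix_i .$$
Its update is also nonexpansive on $\mathcal E$. Let $T=\min\{k:p_k<r/4\}$. We claim that, with probability tending to one,
$$\|\tilde\theta_k-\theta_k\|\le1/\ell\qquad\text{for all }k\le\min(T,2N).\tag{7}$$

Let $\mathcal S$ consist of all $x_i'$ and of the $x_i''$ with $i\notin I$. Put $G=|W|^{-1/2}\sum_{i\in W}y_ix_i''$, using an independent standard Gaussian if $W$ is empty. Then $G$ is standard Gaussian in $V^\perp$ and independent of $(\mathcal S,y)$. The whole surrogate trajectory is a function of $(\mathcal S,y,G)$.

The event $\|G\|^2\le|W|$ has probability tending to one. Condition on $(\mathcal S,y,G)$ in this event. Each $x_i''$ with $i\in I$ is then Gaussian with covariance at most the identity. Its mean is $0$ or $y_iG/\sqrt{|W|}$, which has norm at most $1$.

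Call $i\in I$ *exceptional at time $k$* if $|\langle x_i,\tilde\theta_k^\perp\rangle|>\|\tilde\theta_k^\perp\|/(4\chi)$. The probability that this happens and $\|G\|^2\le|W|$ is at most
$$\mathbb P\big(\|x_i'\|+1+|g|>1/(4\chi)\big)\le Ce^{-c\ell^{4/3}}.$$
This is smaller than every power of $\epsilon$. By Markov's inequality and a union bound, with probability tending to one there are at most $\epsilon^4n$ exceptional indices at each time $k\le2N$.

Work on this event and on $\mathcal E$. Suppose the bound in (7) holds up to a time $k<\min(T,2N)$. For $t\le k$, Lemma B.2 gives $\|\tilde\theta_t^\perp\|\le\chi p_t+1/\ell\le2\chi\tilde p_t$, where $\tilde p_t=\langle w,\tilde\theta_t\rangle$. Every nonexceptional $i\in I$ therefore satisfies $\operatorname{sign}(g_i)\langle x_i,\tilde\theta_t\rangle\ge\tilde p_t/2$. Its true and surrogate weights differ by at most $e^{-\tilde p_t/2}$.

The two gradients at $\tilde\theta_t$ thus differ by at most $(\|X\|/n)\sqrt{\epsilon^4n+ne^{-\tilde p_t}}$. Nonexpansiveness gives
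$$\|\tilde\theta_{k+1}-\theta_{k+1}\|\le2\alpha\sum_{t\le k}\big(\epsilon^2+e^{-\tilde p_t/2}\big)\le C\big(N\epsilon^2+e^{-r/8}\big)\le1/\ell.$$
Here we used that the $p_t$ are at least $r/4$ and are spaced at least $\alpha c_0/2$ apart. This proves (7).

**Step 3: Coupling with the null language.** We construct a coupling in which the target and null samples share $\mathcal S$, and $\xi=\alpha(\tilde m-\tilde m^0)$ satisfies
$$\|\xi\|\le C\epsilon,\qquad\langle w,\xi\rangle=\tfrac14\alpha\epsilon\langle w,u\rangle+o(\epsilon)\tag{8}$$
with probability at least $2/3$.

The projection of $\tilde m$ onto $V$ is
$$\frac1{2n}\sum_iy_ix_i'-\frac1{2n}\sum_{i\in I}\operatorname{sign}(g_i)x_i'.$$
The second term is shared. The first is $\epsilon u/4+o_P(\epsilon)$ for the target and $o_P(\epsilon)$ for the null. So any coupling that shares $\mathcal S$ handles the component in $V$.

Let $B$ be the matrix with rows $x_i''$ for $i\notin I$, and let $\pi_0=\mathbb P(g\ge1)$. We have $|W|/n=\pi_0+O_P(\epsilon)$ and $\|G\|=O_P(\sqrt d)$. Hence the projection of $\tilde m$ onto $V^\perp$ is $U+O_P(\epsilon\eta)$, where
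$$U=\frac1{2n}B^\top y_{I^c}+\sqrt{\pi_0/n}\;G.$$
The same holds for the null.

Condition on $\mathcal S$ with $\|B\|\le2\sqrt n$, an event of probability tending to one. Then $U$ has the law of
$$\frac1{2n}B^\top(y_{I^c}+\nu)+G'.$$
Here the $\nu_i$ are independent $N(0,\pi_0)$ variables, and $G'$ is an independent centered Gaussian in $V^\perp$ with covariance $\frac{\pi_0}n\big(\mathrm{Id}-B^\top B/(4n)\big)$. Given $\mathcal S$, the labels are independent with means $\mu_i=2h(\langle\theta^\star,x_i'\rangle)$.

Use the same $G'$ for both samples, and couple each $y_i+\nu_i$ with $y_i^0+\nu_i^0$ by Lemma B.4. This gives
$$\mathbb E\big[\|U-U^0\|^2\mid\mathcal S\big]\le\frac Cn\sum_i\mu_i^2.$$
Since $\mathbb E\mu_i^2\le\epsilon^2/4$, Markov's inequality gives $\|U-U^0\|\le C\epsilon$ with probability at least $3/4$. Complete the two samples from their conditional laws given $(\mathcal S,U)$ and $(\mathcal S,U^0)$. This proves (8).

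**Step 4: The mean of $p_N$.** With probability at least $1/2$, the following hold together: (8) holds, both samples satisfy $\mathcal E$ and (7), and, by (6), both $p_N$ and $p_N^0$ are within $o(1)$ of their means. Fix such an outcome, and let $j=\lfloor r/(4\alpha c_0)\rfloor$.

Since $p_N^0=r+o(1)$, Lemma B.2 gives $p_k^0\ge r/2$ for all $k\le N+j$. The two surrogates are orbits of maps $M$ and $M+\xi$, with $M$ nonexpansive. Up to time $2N$ they differ by at most $2N\|\xi\|=O(1)$. If $T\le N+j$, then (7) would give $p_T\ge r/2-O(1)$, contradicting $p_T<r/4$.

So (7) and Lemma B.2 apply to both samples up to time $N+j$. All surrogate decrements in this period are within $O(\chi)$ of $\alpha c_0w$. Lemma B.3 now gives
$$p_N-p_N^0=N\langle w,\xi\rangle+O(r\chi+1/r)=\delta\langle w,u\rangle+o(1).$$
The means are deterministic, so $\mathbb Ep_N=r+\delta\langle w,u\rangle+o(1)$. Lemma B.2 also gives $R\ge N\alpha c_0/2$.

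**Step 5: The orthogonal component.** On $\mathcal E$, Lemma B.2 shows that either $\|\theta_N^\perp\|\le\chi p_N$ or $\|\theta_N\|\le r_1$. The second alternative has probability $o(1)$, by (6) and Step 4. Hence $\mathbb E\|\theta_N^\perp\|^2\le C\chi^2r^2+o(1)\to0$. Together with (6) and Step 4, this proves the proposition. ∎

### B.3 Technical Lemmas

**Lemma B.2 (Motion far from the origin).** There is a constant $r_1$ such that the following holds on $\mathcal E$. If $\theta_0=Rw$ with $R\ge0$, $k\le\epsilon^{-2}$ and $\|\theta_k\|>r_1$, then for all $i\le k$,
$$\|\theta_i^\perp\|\le\chi p_i,\qquad\|\theta_i-\theta_{i+1}-\alpha c_0w\|\le\min\{C(\chi+p_i^{-2}),\ \alpha c_0/2\}.$$

*Proof.* Let $r_0\ge2$ be a large constant, and put $t_i=\|\theta_i^\perp\|/p_i$. Suppose $p_i\ge r_0$ and $t_i\le\chi$. By (4),
$$\theta_i-\theta_{i+1}=\alpha v(\|\theta_i\|)\,\theta_i/\|\theta_i\|+O(\bar\eta),$$
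and (2) gives the second bound. With $b=1-\alpha a(\|\theta_i\|)\ge0$, we also have
$$\|\theta_{i+1}^\perp\|\le bt_ip_i+C\bar\eta\le t_ip_{i+1}+2C\bar\eta.$$
As long as the $p_i$ remain at least $r_0$, they are spaced at least $\alpha c_0/2$ apart. Thus $t_{i+1}\le C\bar\eta\sum_{s\le i+1}1/p_s\le C\bar\eta\ell\le\chi$. By induction, both bounds hold before the first time $p_i<r_0$.

If that time is $0$, then $\|\theta_0\|<r_0$. Otherwise the preceding iterate has norm at most $r_1:=2(r_0+2\alpha c_0)$. Since $\alpha<8$, we have $|\phi(s)|\le s$ for $s\ge0$ and $|\phi(s)|\le s-c$ for $s\ge1$. So (4) gives $\|\theta_{i+1}\|\le\max(\|\theta_i\|,2)$ at every step, and all later iterates have norm at most $r_1$. The time in question is therefore later than $k$. ∎

**Lemma B.3 (Response to a constant perturbation).** Let $M$ be nonexpansive, $s>0$ and $j\ge1$ an integer. Let $\theta_{k+1}=M\theta_k$ and $\theta'_{k+1}=M\theta'_k+\xi$, with $\theta_0'=\theta_0$. Suppose $\theta_k-\theta_{k+1}$ and $\theta_k'-\theta_{k+1}'$ are within $\omega$ of $sw$ for all $k<N+j$. Then, with $D=N\|\xi\|$,
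$$\big|\langle w,\theta_N'-\theta_N\rangle-N\langle w,\xi\rangle\big|\le2j\omega+\frac{2D(D+j\omega)}{js}.$$

*Proof.* For $k\le N$ we have $\|\theta_k'-\theta_k\|\le D$. So $\Delta_k=\theta_k'-\theta_{k+j}$ is within $D+j\omega$ of $jsw$. Let $w_k$ be a unit vector with $\langle w_k,\Delta_k\rangle=\|\Delta_k\|$. Then $\|w_k-w\|\le2(D+j\omega)/(js)$.

Since $\Delta_{k+1}=M\theta_k'-M\theta_{k+j}+\xi$, we have $\|\Delta_{k+1}\|\le\|\Delta_k\|+\langle w_{k+1},\xi\rangle$. Summing gives
$$\|\Delta_N\|\le js+j\omega+N\langle w,\xi\rangle+\frac{2D(D+j\omega)}{js}.$$
On the other hand, $\|\Delta_N\|\ge\langle w,\Delta_N\rangle\ge\langle w,\theta_N'-\theta_N\rangle+js-j\omega$. This proves one direction. For the other, exchange the orbits and replace $(M,\xi)$ by $(M+\xi,-\xi)$. ∎

**Lemma B.4 (Coupling smoothed labels).** Let $Y_\mu$ be a random sign of mean $\mu$ plus an independent $N(0,\pi_0)$ variable. There is a coupling with $\mathbb E(Y_\mu-Y_0)^2\le C\mu^2$.

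*Proof.* For $|\mu|>1/2$, any coupling works. Otherwise, let $F_\mu$ be the distribution function of $Y_\mu$, and let $\varphi$ be the $N(0,\pi_0)$ density. Then
$$|\partial_\mu F_\mu(t)|=\tfrac12\int_{t-1}^{t+1}\varphi,\qquad\partial_tF_\mu(t)\ge\tfrac14\big(\varphi(t-1)+\varphi(t+1)\big).$$
For $|t|\ge1$, the first quantity is at most $\varphi(|t|-1)$. For $|t|\le1$, the second is bounded below. Their ratio is therefore bounded, so every quantile is $C$-Lipschitz in $\mu\in[-1/2,1/2]$. Use the quantile coupling. ∎

## C Optimality and Sample Complexity

The gain of the output $\epsilon z$ on a language with optimum $\epsilon u$ is $\Gamma(z)=8\epsilon^{-2}(\log2-\mathcal L(\epsilon z;\tau))$. By (3) and the inequalities $t^2/2-Ct^4\le\log\cosh t\le t^2/2$,
$$\Gamma(z)\ge2\langle u,z\rangle-\|z\|^2-C\epsilon^2\|z\|\qquad\text{for all }z,\tag{9}$$
$$\Gamma(z)=2\langle u,z\rangle-\|z\|^2+O(\epsilon^2)\qquad\text{for }\|z\|\le5.\tag{10}$$
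The function $\Gamma$ is concave, vanishes at $0$, and is negative on $\|z\|=3$. It is therefore negative for $\|z\|\ge3$. Write $\hat z=z/\|z\|$, with $\hat0=0$. Maximizing (10) along a ray gives
$$\Gamma(z)\le\langle u,\hat z\rangle_+^2+O(\epsilon^2)\qquad\text{for all }z.\tag{11}$$
In particular, $\Gamma\le2$. Events of probability $o(1)$ thus contribute at most $o(1)$ to the upper bounds below.

### C.1 Proof of Theorem 4.3

*Part (a).* The lower bound follows from Theorem 4.2, (9) and the identity $2tf_\alpha(t)-f_\alpha(t)^2=f_\alpha(t)^2$, on letting $\zeta\to0$.

For the upper bound, apply Lemma C.1 to $u-\langle w,u\rangle w$. Together with (11), it gives
$$\Gamma(\gamma\theta_K/\epsilon)\le\big(\langle w,u\rangle\langle w,\hat\theta_K\rangle\big)_+^2+o_P(1).$$
This is at most $\langle w,u\rangle^2+o_P(1)$. If $\alpha\le4$, Lemma C.2 improves the bound to $\langle w,u\rangle_+^2+o_P(1)$. Take expectations.

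*Part (b).* The choice $\theta_0=\epsilon\,\mathbb Eu_\tau$, $K=0$, $\gamma=1$ gives the lower bound.

For the upper bound, write $\theta_0=Rw$. Let $t=R_\epsilon+\sqrt\eta\to0$ and $b=1-\alpha/4\in(-1,1)$. On the ball of radius $t$, the Jacobian of $\Psi$ is $bI+O(t^2)$. By (4) and Lemma A.1, with probability tending to one the iterates stay in this ball, and $\Delta_k=\theta_k-\phi^k(R)w$ satisfies
$$\Delta_{k+1}=b\Delta_k+\alpha m+O(t^2\|\Delta_k\|+t\eta).$$
It follows that $\|\Delta_k\|=O(\eta)$ for all $k$, and then that $\Delta_K=4(1-b^K)m+O(t\eta)$. For $K\ge1$, the coefficient of $m$ is at least $4(1-|b|)$. For $K=0$, we have $\Delta_0=0$.

Define the deterministic numbers $A=\gamma\phi^K(R)/\epsilon$ and $S=2\gamma(1-b^K)\eta/\epsilon$. Neither depends on the language. By Lemma A.1(c), $z=\gamma\theta_K/\epsilon$ satisfies
$$\|z\|^2=(1+o_P(1))(A^2+S^2),\qquad\langle u,z\rangle=A\langle w,u\rangle+S\cdot o_P(1).$$
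If $A^2+S^2>16$, then $\Gamma(z)<0$ with probability tending to one. Otherwise, (10) bounds the gain by
$$2A\langle w,\mathbb Eu_\tau\rangle-A^2+o(1)\le\|\mathbb Eu_\tau\|^2+o(1).\qquad∎$$

### C.2 Proof of Theorem 4.5

Part (a) is Theorem 4.3(a), with the maximum attained at $w=u$.

The multitask initialization is $0$. Apply Lemma C.1 with $R=0$ and any $w\perp u$. Together with (11), it bounds the gain by $o(1)$, for either inner loss.

For the remaining claims, couple the two languages by using the same features and opposite labels. Let $\theta^+$ and $\theta^-$ be the two outputs. Since $\mathcal L(\theta;-)=\mathcal L(-\theta;+)$, convexity gives
$$\tfrac12\big[\mathcal L(\gamma\theta^+;+)+\mathcal L(\gamma\theta^-;-)\big]\ge\mathcal L\big(\gamma(\theta^+-\theta^-)/2;+\big).$$
Under the squared loss, $\theta^\pm=M_1\theta_0\pm M_2m$ for matrices $M_1,M_2$ that do not depend on the labels or on $\theta_0$. So $(\theta^+-\theta^-)/2$ is the output from the zero initialization. This proves (b).

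Under either loss, $\theta^+-\theta^-$ lies in the span of the $x_i$. The expected squared projection of $u$ onto this span is at most $n/d$. Now (11) proves (c). ∎

### C.3 Technical Lemmas

**Lemma C.1 (No other direction is learned).** Suppose $d\to\infty$ and $n\epsilon^2/d\to0$. Run gradient descent on either loss from $Rw$, with any step size and number of steps. For each deterministic $w'\perp w$ with $\|w'\|\le1$, we have $\langle w',\hat\theta_K\rangle=o_P(1)$, uniformly in these choices.

*Proof.* Let $P$ and $P_0$ be the laws of the sample under the target and null languages. Under $P_0$, the law of $\hat\theta_K$ is invariant under orthogonal maps fixing $w$. So the event $E=\{|\langle w',\hat\theta_K\rangle|>t\}$ has $P_0(E)\le2e^{-(d-1)t^2/2}$.

The KL divergence of $\mathrm{Bernoulli}(\sigma(s))$ from $\mathrm{Bernoulli}(1/2)$ is at most $s^2/8$. Hence $\mathrm{KL}(P\|P_0)\le n\epsilon^2/8=o(d)$. Data processing gives
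$$P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2.$$
So $P(E)\to0$ for each fixed $t>0$. ∎

**Lemma C.2 (Small steps do not reverse the sign).** Under Assumption 4.1, if $\alpha\le4$, then $\langle w,\hat\theta_K\rangle\ge-o_P(1)$, uniformly over $R\ge0$ and $K\le\epsilon^{-q}$.

*Proof.* Fix a small $t>0$. With probability tending to one, $\mathcal E$ and Lemma A.1(b) hold, $\|m\|\ge\eta/3$, and $|\langle w,m\rangle|\le t\|m\|$. Work on this event.

Put $a_k=a(\|\theta_k\|)$ and $b_k=1-\alpha a_k\in[0,1)$. Define
$$\vartheta_0=Rw,\quad\vartheta_{k+1}=b_k\vartheta_k+\alpha m,\qquad s_0=R,\quad s_{k+1}=b_ks_k+\alpha\|m\|.$$
Then $\vartheta_k$ is a nonnegative combination of $w$ and $\hat m$, with coefficients summing to $s_k$. So $s_k/2\le\|\vartheta_k\|\le s_k$ and $\langle w,\vartheta_k\rangle\ge-ts_k$.

We prove by induction that $\|\theta_k-\vartheta_k\|\le C_1ts_k$. Here $C_1$ is independent of $t$, and $t$ is small enough that $C_1t\le1/4$. Assume the bound for $k<K$, so that $s_k/4\le\|\theta_k\|\le2s_k$ for those $k$. Let $B_k=\prod_{i=k}^{K-1}b_i$, with $B_K=1$. By (4),
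$$\|\theta_K-\vartheta_K\|\le\alpha\sum_{k<K}B_{k+1}\|e(\theta_k)\|,\qquad\text{and}\qquad\alpha a_kB_{k+1}=B_{k+1}-B_k.$$

If $\|\theta_k\|\le t$, then $\|e(\theta_k)\|\le Ct\eta\,a_k$. By telescoping, these terms sum to at most $Ct\eta$. This is $O(ts_K)$, because $s_K\ge\alpha\eta/3$.

If $\|\theta_k\|>t$, then $a_k\|\theta_k\|\ge v(t)$ and $b_k\ge1-\alpha a(t)>0$. Hence $\|e(\theta_k)\|\le C_t\bar\eta\,a_ks_{k+1}$, with $C_t$ depending on $t$. We bound $s_{k+1}$ in two ways. The recursion gives $B_{k+1}s_{k+1}\le s_K$. Also $s_i-s_{i+1}\le\alpha a_is_i\le4\alpha c_0$ for $i<K$, which gives $s_{k+1}\le\Lambda s_K$ with $\Lambda=\epsilon^{-q-2}$. These terms therefore sum to at most
$$C_t\bar\eta\,s_K\sum_{k<K}(B_{k+1}-B_k)\min(\Lambda,1/B_{k+1})\le C_t\bar\eta\,s_K\int_0^1\min(\Lambda,1/x)\,dx.$$
The integral is $1+\log\Lambda=O(\ell)$, so this is $o(s_K)$. The induction is complete.

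Consequently $\langle w,\theta_K\rangle\ge-(1+C_1)ts_K\ge-4(1+C_1)t\|\theta_K\|$. Since $t$ can be arbitrarily small, the lemma follows. ∎

## D Limitations

The results are asymptotic, and the proofs give slow rates in $\epsilon$. They use isotropic Gaussian features and weak rewards, and do not cover a large trainable reward component shared by all languages. We do not expect the condition $n\epsilon^4\to\infty$ or the power of the logarithm to be sharp. The gain in Bradley–Terry loss uses the shared temperature, although the statements about rankings and win rates at fixed KL do not depend on it. The construction takes order $1/\epsilon$ adaptation steps. Finally, we characterize optimal initializations but do not show that a gradient-based outer loop finds them, and we report no experiments.
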